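\documentclass[11pt, numbers=endperiod, abstract=true]{scrartcl}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\bar z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\NEP}{NEP}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Multiplier Test for KKT Reformulations of Single Leader Multi-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle \vspace{-4em}

\begin{abstract}
We study which Lagrange multipliers have to be examined before a local solution of the KKT reformulation can be accepted as a local solution of a single leader multi-follower game with convex followers.
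It is known that the whole multiplier polyhedron suffices under Slater's condition, and that its vertices suffice if the constant rank constraint qualification holds as well.
We replace both assumptions by an exact criterion.
Let $\delta$ be the largest jump in the rank of the full family of active gradients along feasible points converging to the candidate.
Under the bounded multiplier property, the faces of dimension at most $\delta$ suffice.
This is optimal among conditions on the constraints: there is a game with the same constraints and quadratic follower objectives in which no set of multipliers of Hausdorff dimension below $\delta$ suffices, and no set at all if the bounded multiplier property fails.
In particular, we obtain a necessary and sufficient constraint qualification for the vertex test.
It can hold when both classical assumptions fail.
We also give the exact criterion for followers who play a generalized Nash game.

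\medskip
\noindent{\bfseries Keywords:} Bilevel program; Single leader multi-follower game; KKT reformulation; Constant rank; Local solution
\end{abstract}

\section{Introduction}

We consider a game with one leader $\ell$ and a finite set $F$ of followers.
The leader picks $x$ from a set $X\subset\R^d$, and each follower $f\in F$ picks $y^f\in\R^{n_f}$.
We write $y=(y^f)_{f\in F}=(y^f,y^{-f})\in\R^n$ and $z=(x,y)$.
The constraints of follower $f$ are indexed by $P^f$, where the sets $P^f$ partition $\{1,\dots,p\}$.
Given $x$ and $y^{-f}$, this follower solves
\begin{equation}\label{eq:follower}
 \min_{y^f}\ \theta^f(x,y^f,y^{-f})\quad\text{s.t.}\quad g_j(x,y^f)\le 0\quad(j\in P^f).
\end{equation}
Let $Y(x)\subset\R^n$ be the product of the followers' feasible sets, and let $\NEP(x)$ be the set of Nash equilibria of \eqref{eq:follower}.
The optimistic \emph{single leader multi-follower game} (SLMFG) is
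\begin{equation}\label{eq:SLMFG}
 \min_{x,y}\ \theta^\ell(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\NEP(x).
\end{equation}
With one follower, it is a bilevel program.
Throughout, each $g_j$ is continuous, the functions $\theta^f$ and $g_j$ $(j\in P^f)$ are convex and differentiable in $y^f$, and their gradients in $y^f$ are continuous in $z$.
Nothing is assumed about $X$ or $\theta^\ell$.

To write the followers' KKT systems together, put
\[
 Z:=\{(x,y)\mid x\in X,\ y\in Y(x)\},\qquad I(z):=\{j\mid g_j(z)=0\},\qquad b(z):=-(\nabla_{y^f}\theta^f(z))_{f\in F}.
\]
For $j\in P^f$, let $a_j(z)\in\R^n$ have $\nabla_{y^f}g_j(z)$ in block $f$ and zeros elsewhere.
Let $A_S(z)$ be the matrix with columns $a_j(z)$, $j\in S$, and let $r_z(S)$ be its rank.
For $z\in Z$ and $v\in\R^n$, define
\[
 \Lambda(z,v):=\Big\{\lambda\in\R^p_+\ \Big|\ \supp\lambda\subset I(z),\ \sum_j\lambda_ja_j(z)=v\Big\},\qquad \Lambda(z):=\Lambda(z,b(z)).
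\]
The \emph{KKT reformulation}, or \emph{MPCC reformulation}, of \eqref{eq:SLMFG} is
\begin{equation}\label{eq:MPCC}
 \min_{z,\lambda}\ \theta^\ell(z)\quad\text{s.t.}\quad z\in Z,\quad\lambda\in\Lambda(z).
\end{equation}
Let $N(z)$ be the normal cone of the convex set $Y(x)$ at $y$, and let $K(z)$ be the convex cone generated by $a_j(z)$, $j\in I(z)$.
By convexity, $K(z)\subset N(z)$, and a point $z\in Z$ is feasible for \eqref{eq:SLMFG} exactly when $b(z)\in N(z)$.
Hence, if $\bz$ is a local solution of \eqref{eq:SLMFG}, then $(\bz,\lambda)$ is a local solution of \eqref{eq:MPCC} for each $\lambda\in\Lambda(\bz)$.

The converse is delicate.
For one follower, Dempe and Dutta \cite{DD} showed that local optimality at one multiplier is not enough.
They proved that local optimality at all multipliers is enough under Slater's condition, and that the vertices of $\Lambda(\bz)$ are enough if the \emph{constant rank constraint qualification} (CRCQ) also holds.
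Here CRCQ means that $r_z(S)=r_{\bz}(S)$ for all $S\subset I(\bz)$ and all $z$ near $\bz$.
Chaipunya, Thirumulanathan and Dutta \cite{CTD} established both results for the SLMFG, and showed by an example that CRCQ cannot simply be omitted from the second.
Benko and Mehlitz \cite{BM} weakened the hypothesis of the first result to inner semicompactness of the multiplier map.
That condition involves the followers' objectives, is close to the sequentially bounded constraint qualification of \cite{LPR}, and still leaves all multipliers to be examined.

Our aim is to determine exactly what the constraints must satisfy for the vertices, or the faces of any given dimension, to be enough.
In Section~\ref{sec:main} we introduce an integer $\delta(\bz)$, the \emph{rank defect}.
Theorem~\ref{thm:main} shows that the faces of dimension at most $\delta(\bz)$ suffice under the bounded multiplier property of Gfrerer and Mordukhovich \cite{GM}.
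It contains the two results of \cite{DD,CTD} just quoted, and strengthens them already for one follower.
Theorem~\ref{thm:sharp} shows that neither the hypothesis nor the dimension can be improved by any condition on the constraints.
In Section~\ref{sec:GNEP} we extend both theorems to followers with coupled constraints.

\section{Multiplier Tests in the Optimistic SLMFG}\label{sec:main}

This section gives the sufficient condition, examples that separate it from the earlier ones, and its converse.
We start with the notions involved.

\begin{definition}
Let $\bz$ be feasible for \eqref{eq:SLMFG}.
A set $\mathcal T\subset\Lambda(\bz)$ is a \emph{test set} at $\bz$ if the following holds for every leader objective $\theta^\ell$: whenever $(\bz,\lambda)$ is a local solution of \eqref{eq:MPCC} for all $\lambda\in\mathcal T$, the point $\bz$ is a local solution of \eqref{eq:SLMFG}.
\end{definition}

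\begin{definition}
Let $\bz\in Z$.
The \emph{bounded multiplier property} (BMP) holds at $\bz$ if there are $\kappa>0$ and an open neighborhood $U$ of $\bz$ such that
\begin{equation}\label{eq:BMP}
 \forall z\in Z\cap U\quad\forall v\in N(z)\quad\exists\lambda\in\Lambda(z,v):\quad\|\lambda\|_1\le\kappa\|v\|.
\end{equation}
The \emph{rank defect} at $\bz$ is the nonnegative integer
\begin{equation}\label{eq:defect}
 \delta(\bz):=\limsup_{z\to\bz,\ z\in Z}\ \big[\,r_z(I(z))-r_{\bz}(I(z))\,\big],
\end{equation}
where $z=\bz$ is allowed in the upper limit.
\end{definition}

The BMP is \cite[Definition 3.1]{GM}, with parameter space $X$.
It follows from the Mangasarian--Fromovitz condition, and hence from Slater's condition at $\bar x$.
It also follows from CRCQ alone, and from a local error bound that is uniform in $x$; see \cite[Section 3, Proposition 3.2 and Theorem 3.3]{GM}.
Clearly CRCQ implies $\delta(\bz)=0$.
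Unlike CRCQ, however, \eqref{eq:defect} looks only at points of $Z$, and at only one index set for each such point.

Let $\Lambda_s(\bz)$ be the union of the faces of $\Lambda(\bz)$ of dimension at most $s$, so that $\Lambda_0(\bz)$ is the set of vertices.
The smallest face containing $\lambda$ consists of the multipliers supported in $\supp\lambda$.
Therefore
\begin{equation}\label{eq:skeleton}
 \Lambda_s(\bz)=\{\lambda\in\Lambda(\bz)\mid |\supp\lambda|-r_{\bz}(\supp\lambda)\le s\}.
\end{equation}

The vertex test in \cite{CTD} rests on the fact that, under CRCQ, a limit of vertex multipliers is a vertex.
This can fail when $\delta(\bz)=0$ (Example~\ref{ex:slater}), so the multipliers at nearby points must be selected with care.
We do so by a parity argument of Sperner type.
The use of matroids in such arguments goes back to Lov\'asz \cite{Lov}, and the connectivity of matroid complexes is used for Helly and KKM theorems in \cite{KM,McG,Sob}.
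Here we must also keep the selected multipliers bounded, and allow cones that contain lines.

Fix finitely many vectors $\bar a_j\in\R^n$.
Let $\bar r(S)$ be the rank of $(\bar a_j)_{j\in S}$, and call $\nu(S):=|S|-\bar r(S)$ the \emph{nullity} of $S$.
It is nondecreasing in $S$.
The set $S$ is \emph{positively independent} if no nontrivial nonnegative combination of $(\bar a_j)_{j\in S}$ vanishes.
It is \emph{$s$-admissible} if, in addition, $\nu(S)\le s$.

A \emph{chain of size} $q\ge0$ is a formal sum, with coefficients modulo $2$, of $q$-element index sets, called its \emph{terms}.
The boundary operator is the linear map with $\partial S=\sum_{j\in S}(S\setminus\{j\})$.
Thus $\partial\{j\}=\emptyset$, $\partial\emptyset=0$ and $\partial\partial=0$.
A \emph{cycle} is a chain $c$ with $\partial c=0$.
We use the following standard consequence of the shellability of matroid complexes \cite{Bjo}.
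\begin{itemize}
\item[(M)] In a finite family of vectors of rank $\rho$, every cycle of size $q<\rho$ with linearly independent terms is the boundary of a chain with linearly independent terms.
\end{itemize}

\begin{lemma}\label{lem:fill}
Suppose that the cone generated by $(\bar a_j)_{j\in G}$ is not a linear subspace, and let $s\ge0$ be an integer.
Let $c$ be a cycle of size $q<\bar r(G)+s$ whose terms are $s$-admissible subsets of $G$.
Then $c=\partial c'$ for a chain $c'$ whose terms are $s$-admissible subsets of $G$.
\end{lemma}

\begin{proof}
The simplicial complex of positively independent subsets of $G$ is contractible.
This is known \cite{ERW}, and we recall the reason.
By Gordan's theorem, the complex is the nerve of the open half-spaces $\{u\mid\ip{\bar a_j}{u}>0\}$ with $j\in G$ and $\bar a_j\neq0$.
By the nerve theorem \cite[Corollary 4G.3]{Hat}, it is homotopy equivalent to their union, which is the complement of the polar cone $C^\circ$ of the family.
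Since $C^\circ$ is not a subspace, there is $w\notin C^\circ$ with $-w\in C^\circ$, and the complement of $C^\circ$ is star-shaped about $w$.

We may assume $c\ne0$.
By contractibility, $c=\partial c'$ for a chain $c'$ of positively independent subsets of $G$.
Choose $c'$ so that the largest nullity $t$ of a term is minimal and, subject to this, the number of terms of nullity $t$ is minimal.
Suppose that $t>s$.

Inside a term of nullity $t$, take a minimal subset $D$ with $\nu(D)=t$.
Write $c'=D*e+c''$, where $D*e$ collects the terms containing $D$.
Here $*$ is the bilinear extension of disjoint union, and $e$ is a chain of subsets of $G\setminus D$.
Each term $E$ of $e$ satisfies $\nu(D\cup E)=\nu(D)$, which means that $E$ is linearly independent modulo the span of $(\bar a_j)_{j\in D}$.
The terms of $\partial c'$ that contain $D$ form $D*\partial e$.
Since $t>s$, the chain $c$ has no such terms, so $\partial e=0$.
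The size of $e$ is
\[
 q+1-|D|\le\bar r(G)+s-\bar r(D)-t<\bar r(G)-\bar r(D).
\]
Applying (M) in the quotient space gives $e=\partial e'$, where the terms of $e'$ are subsets of $G\setminus D$ that are linearly independent in the quotient.

For a term $E$ of $e'$, every linear relation on $D\cup E$ is supported in $D$.
Hence, for $j\in D$, the set $(D\setminus\{j\})\cup E$ is positively independent and has nullity $\nu(D\setminus\{j\})<t$.
The chain
\[
 c'+\partial(D*e')=c''+(\partial D)*e'
\]
therefore has boundary $c$ and positively independent terms of nullity at most $t$, and it has fewer terms of nullity $t$ than $c'$.
This contradicts the choice of $c'$.
\end{proof}

For a cone generated by a finite indexed family, a \emph{facial set} is the set of all indices whose vectors lie in a given nonempty face.
The cone itself counts as a face.
Each face is generated by its facial set, and every nonnegative representation of a point of the face is supported in that set.
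In the next lemma, the cones move while admissibility refers to the limit vectors.

\begin{lemma}\label{lem:cover}
Let $a_j^k\to\bar a_j$ as $k\to\infty$, for $j$ in a finite set $I$.
Write $\cone_k(S)$ and $r_k(S)$ for the convex cone generated by $(a_j^k)_{j\in S}$ and its dimension.
Suppose that there are $\kappa>0$ and an integer $s\ge0$ such that, for all $k$,
\begin{itemize}
\item[\upshape(i)] each $v\in\cone_k(I)$ equals $\sum_{j\in I}\lambda_ja_j^k$ for some $\lambda\ge0$ with $\|\lambda\|_1\le\kappa\|v\|$;
\item[\upshape(ii)] $r_k(G)\le\bar r(G)+s$ for each facial set $G$ of $\cone_k(I)$.
\end{itemize}
Then, for infinitely many $k$, the cone $\cone_k(I)$ is the union of the cones $\cone_k(S)$ over the $s$-admissible sets $S\subset I$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that the facial sets $G$ and their ranks $m_G:=r_k(G)$ do not depend on $k$.
We may also assume that sets which are linearly or positively independent in the limit are so for every $k$.
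Let $L$ be the smallest facial set, so that $W_k:=\cone_k(L)$ is the lineality space.
Write $H\prec G$ if $H$ is the facial set of a facet of $\cone_k(G)$.
Call $v\in\cone_k(G)$ \emph{generic for $G$} if it is not in the span of fewer than $m_G$ of the vectors $a_j^k$, $j\in G$.

\smallskip
\emph{Step 1. For a facial set $G\ne L$, the cone generated by $(\bar a_j)_{j\in G}$ is not a subspace.}
Take $w_k\in\cone_k(G)$ with $-w_k\notin\cone_k(G)$, and let $w_k'$ be the projection of $-w_k$ onto this cone.
The unit vector $u_k:=(w_k+w_k')/\|w_k+w_k'\|$ lies in $\cone_k(G)$ and satisfies $\ip{u_k}{a_j^k}\ge0$ for $j\in G$.
By (i), a cluster point $u$ of $(u_k)$ lies in the cone generated by $(\bar a_j)_{j\in G}$.
Since $\|u\|=1$ and $\ip{u}{\bar a_j}\ge0$ for $j\in G$, the vector $-u$ does not lie in that cone.

\smallskip
\emph{Step 2. A cycle for the lineality space.}
Choose $\omega\in(0,1)^L$ such that the system $\ip{\bar a_j}{u}=\omega_j$ $(j\in S)$ has no solution whenever $S\subset L$ and $\nu(S)>0$.
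This excludes only finitely many proper subspaces of $\R^L$.
Put
\[
 Q_k:=\{u\in W_k\mid\ip{a_j^k}{u}\le\omega_j\ \ (j\in L)\}.
\]
Representing $u\in Q_k$ as in (i) gives $\|u\|^2\le\sum_{j\in L}\lambda_j\omega_j\le\kappa\|u\|$.
So the sets $Q_k$ are uniformly bounded.
By compactness and the choice of $\omega$, for all large $k$ the set of tight inequalities at any point of $Q_k$ has nullity zero.
Fix such a $k$ for the rest of the proof.

The tight sets are then linearly independent at stage $k$ too, so $Q_k$ is a simple polytope of dimension $m_L$.
Let $c_L$ be the sum of the tight sets at its vertices.
(If $m_L=0$, its only term is $\emptyset$.)
This chain has size $m_L$ and $0$-admissible terms.
It is a cycle, because every edge has two endpoints.
The cones $\cone_k(S)$ of its terms are the normal cones, within $W_k$, at the vertices of $Q_k$.
Hence a vector generic for $L$ lies in exactly one of them.

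\smallskip
\emph{Step 3. Chains for the other faces.}
By induction on $m_G$, we construct chains $c_G$ of size $m_G$, whose terms are $s$-admissible subsets of $G$, such that
\begin{equation}\label{eq:chain}
 \partial c_G=\sum_{H\prec G}c_H.
\end{equation}
This holds for $G=L$ by Step 2.
For $G\ne L$, the right-hand side is a cycle by the induction hypothesis, because a face of codimension two lies in exactly two facets.
Its size is $m_G-1<\bar r(G)+s$ by (ii).
Step 1 and Lemma~\ref{lem:fill} now provide $c_G$.

\smallskip
\emph{Step 4. A vector $v$ generic for $G$ lies in $\cone_k(S)$ for an odd number of terms $S$ of $c_G$.}
We again use induction, the case $G=L$ being Step 2.
Let $G\ne L$, put $m:=m_G$, and let $V$ be the span of $\cone_k(G)$.
Choose $w\in V$ such that $-w\notin\cone_k(G)$ and
\begin{equation}\label{eq:generic}
 \text{$v$ is not in the span of fewer than $m$ of the vectors $w$, $a_j^k$ $(j\in G)$.}
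\end{equation}
This is possible: the first requirement defines a nonempty open subset of $V$, and the second holds outside finitely many proper subspaces of $V$, since $v$ is generic.
For $T\subset G$, let $\chi(T)=1$ if the ray $v-\R_+w$ meets $\cone_k(T)$, and $\chi(T)=0$ otherwise.
Extend $\chi$ to chains, modulo $2$.

For a term $S$ of $c_G$, consider the polyhedron
\[
 \Big\{(\lambda,t)\in\R_+^S\times\R_+\ \Big|\ \sum_{j\in S}\lambda_ja_j^k+tw=v\Big\}.
\]
It is bounded, since $-w\notin\cone_k(G)$ and $S$ is positively independent at stage $k$.
Suppose that it is nonempty.
By \eqref{eq:generic}, its $m+1$ columns have rank $m$, and each of its points has at most one zero coordinate.
It is therefore a segment with two distinct endpoints, and the coordinates that vanish somewhere on it are exactly two, one at each endpoint.
So, whether or not the polyhedron is empty,
\[
 \mathbf 1[v\in\cone_k(S)]+\sum_{j\in S}\chi(S\setminus\{j\})\equiv0\pmod 2.
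\]
Summing over the terms of $c_G$ and using \eqref{eq:chain}, we see that the number in question is congruent to $\sum_{H\prec G}\chi(c_H)$.

The ray $v-\R_+w$ starts in the relative interior of $\cone_k(G)$ and eventually leaves this cone.
It thus meets the relative boundary in a single point $v'$.
By \eqref{eq:generic}, $v'$ is not in the span of fewer than $m-1$ of the vectors $a_j^k$, $j\in G$.
Hence it lies in exactly one facet, with facial set $H_0$ say, and it is generic for $H_0$.
We get $\chi(c_H)=0$ for $H\ne H_0$, and $\chi(c_{H_0})=1$ by the induction hypothesis.
This proves Step 4.

\smallskip
Taking $G=I$, we find that the finitely many closed cones $\cone_k(S)$, with $S$ a term of $c_I$, cover a dense subset of $\cone_k(I)$.
They therefore cover all of it.
\end{proof}

Hypothesis (ii) concerns all faces, whereas \eqref{eq:defect} concerns only full active sets.
The next lemma connects the two.
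Its proof includes the classical computation of the directional derivative of a projection \cite{Zar}.

\begin{lemma}\label{lem:face}
Suppose that \eqref{eq:BMP} holds.
Let $z=(x,y)\in Z\cap U$, and let $G\subset I(z)$ be a facial set of $K(z)$.
Then there are points $z'=(x,y')\in Z$ arbitrarily close to $z$ with $I(z')\subset G$ and $r_{z'}(I(z'))\ge r_z(G)$.
\end{lemma}

\begin{proof}
Choose $h$ with $\ip{a_j(z)}{h}=0$ for $j\in G$ and $\ip{a_j(z)}{h}<0$ for $j\in I(z)\setminus G$.
In the face generated by $G$, choose $v$ that is not in the span of fewer than $r_z(G)$ of its generators.
By \eqref{eq:BMP} we have $N(z)=K(z)$, so $h$ is tangent to $Y(x)$ at $y$.
Take $t_i\downarrow0$ and $h_i\to h$ with $y+t_ih_i\in Y(x)$.

Let $y+t_ie_i$ be the projection of $y+t_i(h+v)$ onto $Y(x)$, and put $z_i:=(x,y+t_ie_i)$.
Since $\ip vh=0$ and $\ip{v}{e_i}\le0$,
\[
 \|h-e_i\|^2+\|v\|^2\le\|h+v-e_i\|^2\le\|h+v-h_i\|^2\longrightarrow\|v\|^2.
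\]
Thus $e_i\to h$, and the choice of $h$ gives $I(z_i)\subset G$ for large $i$.
Along a subsequence, $I(z_i)$ is a fixed set $J$.
The vectors $h+v-e_i\in N(z_i)$ tend to $v$, and by \eqref{eq:BMP} they have bounded multipliers supported in $J$.
So $v$ is in the range of $A_J(z)$, which forces $r_z(J)=r_z(G)$.
Lower semicontinuity of the rank gives $r_{z_i}(J)\ge r_z(G)$ for large $i$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\bz$ be feasible for the SLMFG \eqref{eq:SLMFG}, let the BMP hold at $\bz$, and put $\delta:=\delta(\bz)$.
Then $\bz$ is a local solution of \eqref{eq:SLMFG} if and only if $(\bz,\lambda)$ is a local solution of the MPCC \eqref{eq:MPCC} for every $\lambda\in\Lambda_\delta(\bz)$.
In particular, if $\delta=0$, the vertices of $\Lambda(\bz)$ form a test set.
\end{theorem}

\begin{proof}
Necessity was noted in the introduction.
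For sufficiency, suppose that $z_k\to\bz$ are feasible for \eqref{eq:SLMFG} with $\theta^\ell(z_k)<\theta^\ell(\bz)$.
Shrink $U$ so that $r_z(I(z))\le r_{\bz}(I(z))+\delta$ on $Z\cap U$.
We may assume that $z_k\in U$ and that $I(z_k)$ is a fixed set $I\subset I(\bz)$.

For each facial set $G$ of $K(z_k)$, Lemma~\ref{lem:face} gives $z'\in Z\cap U$ with
\[
 r_{z_k}(G)\le r_{z'}(I(z'))\le r_{\bz}(I(z'))+\delta\le r_{\bz}(G)+\delta.
\]
Together with \eqref{eq:BMP}, this shows that Lemma~\ref{lem:cover} applies to $a_j^k=a_j(z_k)$ and $\bar a_j=a_j(\bz)$, with $s=\delta$.
We have $b(z_k)\in N(z_k)=K(z_k)$.
So, along a subsequence, there are multipliers $\lambda_k\in\Lambda(z_k)$ supported in a fixed $\delta$-admissible set $S\subset I$.

These multipliers are bounded, since otherwise a limit of normalized multipliers would contradict the positive independence of $S$.
Let $\bar\lambda$ be a cluster point.
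Then $\bar\lambda\in\Lambda(\bz)$ and $\nu(\supp\bar\lambda)\le\nu(S)\le\delta$, so $\bar\lambda\in\Lambda_\delta(\bz)$ by \eqref{eq:skeleton}.
The points $(z_k,\lambda_k)$ show that $(\bz,\bar\lambda)$ is not a local solution of \eqref{eq:MPCC}.
\end{proof}

One consequence is that Slater's condition can be deleted from the vertex test under CRCQ.
The first example shows that both may fail at once.

\begin{example}
Let $X=\R$ and $\bz=0$.
Let each follower choose $y^f\in\R^2$ subject to
\[
 y_1^f\le0,\qquad -y_1^f+x^2y_2^f\le0,\qquad y_2^f\le0.
\]
The gradients in each block are $a_1=(1,0)$, $a_2=(-1,x^2)$ and $a_3=(0,1)$.
Slater's condition fails at $x=0$.
CRCQ fails for $\{1,2\}$, which is the only index set in the block whose rank jumps.
If the first two constraints are active and $x\ne0$, then so is the third.
Hence $\delta(\bz)=0$.

The constraints are affine in $y$, so $N(z)=K(z)$.
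By the relation $a_1+a_2=x^2a_3$, each normal vector has a multiplier with $\lambda_1\lambda_2=0$ in every block.
Since $\{1,3\}$ and $\{2,3\}$ are linearly independent at $\bz$, the BMP holds.
Thus the vertices form a test set for all follower objectives that make $\bz$ feasible.
\end{example}

In the second example, the vertex test is valid although a limit of vertices is not a vertex.

\begin{example}\label{ex:slater}
Let $X=\R$ and $\bz=0$.
A single follower minimizes $xy_2-3y_3$ over $y\in\R^3$ subject to $\ip{a_j}{y}\le0$, where
\[
 a_1=(1,0,1),\qquad a_2=(-1,0,1),\qquad a_3=(0,1,1),\qquad a_4=(0,-x,1).
\]
Slater's condition holds, and no constraint is redundant for $x>0$.
The only index set whose rank jumps is $\{1,2,4\}$.
If these three constraints are active and $x\neq0$, then $y=0$ and all four are active.
So CRCQ fails but $\delta(\bz)=0$.
By Theorem~\ref{thm:main}, the endpoints $(\frac32,\frac32,0,0)$ and $(0,0,0,3)$ of the segment $\Lambda(\bz)$ form a test set.
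On the other hand, $(1,1,0,1)$ is a vertex multiplier at $z=(x,0)$ for every $x\ne0$, and it lies strictly between these endpoints.
\end{example}

When the defect is positive, the theorem can still discard most multipliers.

\begin{example}
Let $X=\R$, $\bz=0$ and $p\ge2$.
A single follower minimizes $-y_2$ over $y\in\R^2$ subject to $jxy_1+y_2\le0$ for $j=1,\dots,p$.
Slater's condition holds and $\delta(\bz)=1$.
The set $\Lambda(\bz)$ is a simplex of dimension $p-1$, and its edges form a test set for every $p$.
\end{example}

We turn to the converse.
For particular objectives, a small test set may exist by accident.
We therefore understand necessity as Gould and Tolle \cite{GT} do for constraint qualifications: the constraints are fixed and the objectives vary.
We allow the objectives to depend on additional free leader variables.
These do not enter the constraints, so they change neither the BMP nor the rank defect.

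One choice of follower objectives is enough.
In the \emph{projection game}, the leader picks $(x,u)\in X\times\R^n$, and follower $f$ minimizes $\frac12\|y^f-u^f\|^2$ subject to the constraints in \eqref{eq:follower}.
In the coordinates $(z,v)$ with $v=u-y$, its feasible set is $\{(z,v)\mid z\in Z,\ v\in N(z)\}$, and its multiplier set at $(z,v)$ is $\Lambda(z,v)$.

\begin{theorem}\label{thm:sharp}
Let $\bz\in Z$.
The following statements hold for the projection game, even if only $C^\infty$ leader objectives are admitted in the definition of a test set.
\begin{itemize}
\item[\upshape(a)] If the BMP fails at $\bz$, there is no test set at $(\bz,0)$, although $\Lambda(\bz,0)\ne\emptyset$.
\item[\upshape(b)] If $\delta(\bz)\ge1$, there is $\bar v\in K(\bz)$ such that every test set at $(\bz,\bar v)$ has Hausdorff dimension at least $\delta(\bz)$.
\end{itemize}
\end{theorem}

\begin{proof}
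Let $\zeta_k=(z_k,v_k)$ be feasible points converging to a feasible point $\bar\zeta$, with $\zeta_k\ne\bar\zeta$.
Let $M$ be the set of all limits of multipliers $\lambda_k\in\Lambda(\zeta_k)$ chosen along subsequences.
We first claim that \emph{every test set at $\bar\zeta$ meets $M$}.

The KKT conditions are preserved under limits.
By compactness, there is thus an open ball $B_k$ about $\zeta_k$, of radius less than $\frac12\|\zeta_k-\bar\zeta\|$, with the following property.
If $\zeta\in B_k$ is feasible, $\lambda\in\Lambda(\zeta)$ and $\|\lambda\|\le k$, then some element of $\Lambda(\zeta_k)$ is within $1/k$ of $\lambda$.
(When $\Lambda(\zeta_k)=\emptyset$, this says that no such $\lambda$ exists.)
Take a $C^\infty$ function $\theta^\ell$ that is negative on the open set $\bigcup_kB_k$ and zero elsewhere.
Then $\theta^\ell(\bar\zeta)=0$, and $\bar\zeta$ is not a local solution of the game.
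So any test set contains a multiplier $\lambda$ for which $(\bar\zeta,\lambda)$ is not a local solution of the MPCC.
There are then MPCC-feasible points $(\zeta_i',\lambda_i')\to(\bar\zeta,\lambda)$ with $\zeta_i'\in B_{k_i}$.
Each ball has positive distance from $\bar\zeta$, so $k_i\to\infty$.
The property of the balls gives $\lambda\in M$, which proves the claim.

(a) If the BMP fails, there are $z_k\to\bz$ in $Z$ and $v_k\in N(z_k)$ such that $\|\lambda\|_1>k^2\|v_k\|$ for all $\lambda\in\Lambda(z_k,v_k)$.
Necessarily $v_k\ne0$, and we rescale so that $\|v_k\|=1/k$.
Then $(z_k,v_k)\to(\bz,0)$ and $M=\emptyset$.
By the claim there is no test set, while $0\in\Lambda(\bz,0)$.

(b) Take $z_k\to\bz$ in $Z$ such that $I(z_k)$ is a fixed set $I$ and
\[
 r_{z_k}(I)=m:=r_{\bz}(I)+\delta(\bz).
\]
In particular $z_k\ne\bz$ and $I\subset I(\bz)$.
Choose $m$ columns of $A_I(z_k)$ that span a parallelepiped of the largest $m$-dimensional volume.
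Along a subsequence, their index set is a fixed $J\subset I$.
By Cramer's rule, $A_I(z_k)=A_J(z_k)C_k$ for a matrix $C_k$ with entries in $[-1,1]$.
We may assume that $C_k\to C$.
Put
\[
 \bar v:=\sum_{j\in J}a_j(\bz),\qquad\Omega:=\{\mu\in\R_+^J\mid A_J(\bz)\mu=\bar v\}.
\]
The polyhedron $\Omega$ contains $(1,\dots,1)$, so its dimension is $m-r_{\bz}(J)\ge\delta(\bz)$.

Let $\mathcal T$ be a test set at $(\bz,\bar v)$, and let $\mu\in\Omega$.
The vectors $v_k:=A_J(z_k)\mu\in N(z_k)$ tend to $\bar v$.
Every $\lambda\in\Lambda(z_k,v_k)$ is supported in $I$, and it satisfies $C_k\lambda_I=\mu$ because $A_J(z_k)$ is injective.
By the claim, some $\lambda\in\mathcal T$ satisfies $C\lambda_I=\mu$.
Thus the image of $\mathcal T$ under the linear map $\lambda\mapsto C\lambda_I$ contains $\Omega$.
Linear maps do not increase Hausdorff dimension, and (b) follows.
\end{proof}

The two theorems combine into a characterization.
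Below, ``always'' means for all follower objectives that satisfy the standing assumptions, possibly with additional free leader variables, and at every feasible point whose $(x,y)$-component is $\bz$.

\begin{corollary}\label{cor:exact}
For $\bz\in Z$ and an integer $s\ge0$, the following are equivalent.
\begin{itemize}
\item[\upshape(i)] The BMP holds at $\bz$ and $\delta(\bz)\le s$.
\item[\upshape(ii)] The faces of the multiplier polyhedron of dimension at most $s$ always form a test set.
\item[\upshape(iii)] There is always a test set of Hausdorff dimension less than $s+1$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is immediate, and Theorem~\ref{thm:sharp} gives (iii)$\Rightarrow$(i).
\end{proof}

For $s=0$, the weakest constraint qualification for the vertex test is therefore the BMP together with
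\begin{equation}\label{eq:ARC}
 r_z(I(z))=r_{\bz}(I(z))\qquad\text{for all $z\in Z$ near $\bz$.}
\end{equation}
When it fails, no other rule that selects finitely or countably many multipliers can replace the vertices.

\section{Followers with coupled constraints}\label{sec:GNEP}

We now let each constraint function $g_j(x,y)$, $j\in P^f$, depend on the decisions of all followers, so that the lower level is a generalized Nash equilibrium problem.
In \cite[Section 3]{CTD}, followers with shared constraints in the sense of Rosen \cite{Ros} are merged into one player who minimizes the sum of their objectives.
We do not use this reduction, because it can lose equilibria.
For instance, let two followers minimize $(y^f-1)^2$ under the shared constraint $y^1+y^2\le1$.
Every point $(t,1-t)$ with $0\le t\le1$ is an equilibrium, but only $(\frac12,\frac12)$ minimizes the sum.

Instead, each follower keeps separate multipliers.
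The standing assumptions are unchanged; in particular, $g_j$ with $j\in P^f$ need only be convex in $y^f$.
We put $Z:=\{(x,y)\mid x\in X,\ g_j(x,y)\le0\text{ for all }j\}$.
As before, $a_j(z)$ has $\nabla_{y^f}g_j(z)$ in block $f$ and zeros elsewhere.
The cone $N(z)$ is now the product over $f$ of the normal cones at $y^f$ of the feasible sets of the followers, with $(x,y^{-f})$ held fixed.
All other definitions remain as they were.
It is still true that $K(z)\subset N(z)$, and that $z\in Z$ is an equilibrium exactly when $b(z)\in N(z)$.

A move by one follower may now violate the constraints of another, so Lemma~\ref{lem:face} is no longer available.
We therefore define the \emph{facial rank defect}
\[
 \delta^*(\bz):=\limsup_{z\to\bz,\ z\in Z}\ \max\{r_z(G)-r_{\bz}(G)\mid G\text{ is a facial set of }K(z)\}\ \ge\ \delta(\bz).
\]

\begin{theorem}\label{thm:GNEP}
For followers with coupled constraints, Theorems~\ref{thm:main} and~\ref{thm:sharp} and Corollary~\ref{cor:exact} hold with $\delta^*(\bz)$ in place of $\delta(\bz)$.
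\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:face} served only to verify hypothesis (ii) of Lemma~\ref{lem:cover}.
For $s=\delta^*(\bz)$ and large $k$, that hypothesis holds by definition.
The rest of the proof is unchanged.

The claim in the proof of Theorem~\ref{thm:sharp} and part (a) are also unchanged.
In part (b), take for $I$ a fixed facial set of the cones $K(z_k)$ with $r_{z_k}(I)=r_{\bz}(I)+\delta^*(\bz)$.
The vector $v_k=A_J(z_k)\mu$ lies in the corresponding face, so every $\lambda\in\Lambda(z_k,v_k)$ is again supported in $I$, and the same argument applies.
The corollary follows as before.
\end{proof}

We call the constraints \emph{shared} if each constraint function occurs in the list of every follower on whose variable it depends.
This covers private constraints, Rosen's common constraints, and constraints shared within groups as in \cite{CTD}.
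In this case the criterion for the vertex test keeps its simple form.

\begin{theorem}
Suppose that the constraints are shared, and let $\bz\in Z$.
The vertices of the multiplier polyhedron always form a test set if and only if the BMP and \eqref{eq:ARC} hold at $\bz$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:GNEP} and $\delta\le\delta^*$, it suffices to show that the BMP and \eqref{eq:ARC} imply $\delta^*(\bz)=0$.
Ranks add over the blocks $P^f$, and no rank near $\bz$ is smaller than its value at $\bz$.
Hence \eqref{eq:ARC} holds in each block separately.

Let $z\in Z$ be close to $\bz$, and let $G$ be a facial set of $K(z)$.
Since $K(z)$ is a product, $G^f:=G\cap P^f$ is a facial set of its factor in block $f$.
Since the constraints are shared, moving $y^f$ alone within the feasible set of follower $f$ does not leave $Z$.
We may thus apply Lemma~\ref{lem:face} to this follower alone, with $(x,y^{-f})$ fixed.
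It gives $z'\in Z$ arbitrarily close to $z$ such that $J:=I(z')\cap P^f$ is contained in $G^f$ and
\[
 r_z(G^f)\le r_{z'}(J)=r_{\bz}(J)\le r_{\bz}(G^f).
\]
Summing over $f$ gives $r_z(G)\le r_{\bz}(G)$, as required.
\end{proof}

The last example shows that the assumption of shared constraints cannot be dropped.

\begin{example}
Let $X=\R$ and $\bz=0$.
The first follower chooses $y\in\R^3$ subject to $\ip{a_j}{y}\le0$, where
\[
 a_1=(1,0,1),\qquad a_2=(1,x,1),\qquad a_3=(0,0,1),\qquad a_4=(0,1,1).
\]
The second chooses $w\in\R$ subject to $0\le w\le y_3$.
The BMP holds, by Slater's condition for the first follower and CRCQ for the second.
On $Z$ we have $w=y_3=0$.
A rank can jump only if constraints $1$ and $2$ are both active and $x\ne0$.
In that case $y=0$, so all four constraints of the first follower are active, and they have rank $3$ at $\bz$ as well.
Thus \eqref{eq:ARC} holds.

However, the vector $(1,0,-1)$ shows that $\{1,2\}$ is a facial set of the first follower's cone at $y=0$.
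Hence $\delta^*(\bz)\ge1$.
By Theorem~\ref{thm:GNEP}, the projection game has a feasible point over $\bz$ at which no countable set of multipliers is a test set.
\end{example}

\end{document}
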